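# Optimal Regret for Model-Free Nonstochastic Control against Arbitrary Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free control under adversarial disturbances and convex costs, where the only cost feedback is the scalar that the learner pays. Existing guarantees in this setting either restrict the benchmark to linear policies or grow polynomially with the number of policies.

We determine the optimal regret against arbitrary classes of $N$ disturbance-based policies, which may be nonlinear and history dependent. On a single trajectory of length $T$, it is $T^{2/3+o(1)}(\log N)^{1/3}$. Our algorithm uses no model of the dynamics, and its regret does not depend on the state dimension. The main tool is Gaussian exploration noise that matches the geometry of the policy class, although it is generated before the policies' future actions are known.

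We also settle the episodic problem. Over $K$ episodes the optimal regret is $K^{2/3}(\log N)^{1/3}$, up to factors polynomial in the episode length, the action dimension and $\log K$. In particular, regret of order $\sqrt{K\log N}$ requires a factor exponential in the episode length.

## 1 Introduction

Online nonstochastic control asks a learner to compete with the best policy in hindsight when an adversary chooses the disturbances and costs. Ghai, Gupta, Xia, Singh and Hazan (2023) brought this framework to model-free reinforcement learning. Their policies act on *pseudo-disturbances*, signals that stand in for the true disturbances, and their algorithm learns from scalar costs by perturbing its actions. For linear systems and convex costs, they proved regret $\widetilde O(T^{3/4})$ with no dependence on the state dimension.

Their algorithm accepts any differentiable policy parametrization, but their guarantee covers only policies that are linear in the signal. The analysis needs the cost to be convex in the policy parameters. This fails for neural networks, threshold rules and most other policies used in reinforcement learning.

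For a general class of $N$ policies, treating each policy as a bandit arm gives regret $\widetilde O(N^{1/3}T^{2/3})$ (Li et al., 2023), which is vacuous for large classes. Logarithmic dependence on $N$ is known when the dynamics are given and each cost function is fully revealed (Xu, 2026).

We show that convexity in the *actions* is enough to obtain logarithmic dependence on $N$ from scalar costs, and we identify the optimal rate.

### 1.1 Our Contributions

- We give a **model-free algorithm for arbitrary policy classes** with regret $T^{2/3+o(1)}(\log N)^{1/3}$ (Theorem 5). For every fixed exponent above $2/3$, the bound is polynomial in the action dimension and the mixing time.
- For **any Lipschitz parametrization with $D$ parameters**, including neural networks, this gives regret $D^{1/3}T^{2/3+o(1)}$ (Corollary 6).
- We prove a **matching lower bound**, up to the factor $T^{o(1)}$, on a known scalar system (Theorem 8).
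- We determine the **optimal episodic rate**, $K^{2/3}(\log N)^{1/3}$ (Theorems 7 and 9). The lower bound holds although changing policy between episodes is free. It rules out proving Theorem 5 by batching an episodic algorithm with square-root regret and polynomial dependence on the episode length.

These results are statistical. As with EXP4, the computation grows with $N$ rather than $\log N$.

### 1.2 Exploration Shaped by the Policy Class

Isotropic action noise of size $\varepsilon$ gives estimates with bias $\varepsilon$ and variance $\varepsilon^{-2}$, which leads to the rate $T^{3/4}$. To reach $T^{2/3}$, we need variance close to $\varepsilon^{-1}$ while keeping both the bias and the cost of exploration at $\varepsilon$. We use three ideas.

1. **Curvature pays for bias.** Noise biases a gradient estimate only where the cost is curved. If the noise points in directions where the policies disagree, the same curvature makes their average action cheaper than a typical policy.
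2. **The noise can be shaped causally.** A cost depends on a window of actions. The first action must be perturbed before we know how the policies will disagree later in the window. We show that this costs only a polynomial factor.
3. **Rare policies get small, frequent probes.** Policies with low weight and unusual actions need many probes, and only small probes are affordable at that frequency. Probes of different sizes give inconsistent gradients. We choose their amplitudes so that curvature also pays for this inconsistency.

### 1.3 Related Work

**Bandit nonstochastic control.** The nonstochastic framework is due to Agarwal et al. (2019). Gradu et al. (2020) and Cassel and Koren (2020) introduced bandit feedback. Ghai et al. (2023) removed the dependence on the state dimension by exploring in action space, as we do. Square-root regret is known for strongly convex, smooth costs (Suggala et al., 2024; Sun and Lu, 2024). All of these works compete with linear policies. Our random schedule of nonoverlapping probes follows Cassel and Koren (2020).

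**General policy classes.** Xu (2026) obtains $O(\sqrt{T\log N})$ regret with full information by following an exponentially weighted average of the policies' trajectories. We also play such an average. Li et al. (2023) allow nonconvex costs and destabilizing controllers, which we do not, and pay polynomially in $N$. In general episodic reinforcement learning, logarithmic dependence on $N$ requires a sample size exponential in the episode length (Krishnamurthy et al., 2016).

**Bandit convex optimization.** We run exponential weights over policies, as in EXP4 (Auer et al., 2002), on optimistic cost estimates, as in Bubeck et al. (2017). Gaussian estimates of gradients and Hessians appear in Lattimore and György (2023) and Bakhtiari et al. (2026), and Lemma 1 is in that spirit. Those methods have regret polynomial in the dimension of a convex parameter space. Here that space would be the simplex over $N$ policies.

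**Geometry and lower bounds.** Lemma 3 is an online form of ellipsoidal rounding. In the streaming problem of Makarychev et al. (2023) points arrive one at a time, whereas here coordinates do. The bodies we round are symmetric versions of zonoid trimmed regions (Koshevoy and Mosler, 1997). Theorem 8 adapts the random walk of Dekel et al. (2014), and Suggala et al. (2024) give a related bound for continuous actions. Theorem 9 uses costs whose extreme points are uninformative, an idea also found in the counterexample to Thompson sampling of Bakhtiari et al. (2025).

### 1.4 Paper Outline

Section 2 gives the model. Section 3 constructs the exploration signals, Section 4 states the algorithm and upper bounds, and Section 5 states the lower bounds. Appendices A, B and C contain the proofs for these three sections.

## 2 Setting and Preliminaries

Let $\Pi$ be a class of $N\ge2$ policies, and let $T\ge3$. At time $t$, the learner sees the action $u_t^\pi\in\mathbb R^{d_u}$ recommended by each $\pi\in\Pi$, where $\|u^\pi_t\|\le1$. It plays $u_t$ with $\|u_t\|\le2$ and observes the scalar cost $c_t(x_t,u_t)$.

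The adversary is oblivious: the disturbances, cost functions and recommendations are fixed in advance. The cost at time $t$ is therefore a fixed unknown function $F_t(u_{1:t})$ of the actions played so far. We measure

$$\mathrm{Regret}=\mathbb E\sum_{t=1}^TF_t(u_{1:t})-\min_{\pi\in\Pi}\sum_{t=1}^TF_t(u^\pi_{1:t}).$$

**Assumption 1.** There are known $G>0$ and $\alpha\in(0,1/2]$ such that, for actions of norm at most $2$, each $F_t$ is convex, $|F_t|\le G$, and

$$|F_t(u_{1:t})-F_t(u'_{1:t})|\le G\sum_{i=0}^{t-1}(1-\alpha)^i\|u_{t-i}-u'_{t-i}\|.$$

The main example is an unknown linear system $x_{t+1}=Ax_t+Bu_t+w_t$ with $x_1=0$ and bounded disturbances. Suppose $\|A^i\|\le\kappa(1-\alpha)^i$ and $\|B\|\le\kappa$. Suppose also that each $c_t$ is convex, and is $G_0$-Lipschitz and bounded by $G_0$ on the reachable set. Unrolling the dynamics gives Assumption 1 with $G=2\kappa^2G_0$, whatever the state dimension $d_x$. The same argument covers stable time-varying systems. If a stabilizing base controller is given, $u_t$ is the correction added to it.

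The recommendations must not depend on the learner's actions. This holds in three standard cases.

- Policies are arbitrary functions of past pseudo-disturbances $\hat w_t=\mathcal Tw_t$, for a fixed map $\mathcal T$. This is the signal assumed in the main theorem of Ghai et al. (2023).
- Policies are functions of external measurements, such as demand or weather.
- The dynamics are known, and the policies are state-feedback controllers simulated on the recovered disturbances.

**Episodic setting.** There are $K\ge3$ episodes of $H$ steps, and recommendations are again revealed one step at a time. After each episode the learner observes its total cost. This cost is a convex function of that episode's $H$ actions, bounded by $1$ in absolute value and $1$-Lipschitz in the Euclidean norm. Regret is defined as above.

We write $\|y\|_{C^{-1}}=\sqrt{y^\top C^{-1}y}$. The notation $O(\cdot)$, $\Omega(\cdot)$ hides only absolute constants.

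## 3 Exploration Signals and Cost Estimates

This section concerns one window of actions, viewed as a vector in $\mathbb R^k$. Its cost is a convex $1$-Lipschitz function $f:\mathbb R^k\to\mathbb R$. We have a distribution $p$ on $\Pi$ and centered recommendations $y(\pi)\in\mathbb R^k$ with

$$\|y(\pi)\|\le1,\qquad \mathbb E_p\,y=0.$$

We want estimates whose means are at most $f(y(\pi))-f(0)$ for every $\pi$, and at least zero on average under $p$, both up to an error $\varepsilon$.

Throughout, $L=4\sqrt{\log T}$ and $\varepsilon\ge1/T$. For a standard normal $Z$, Cauchy–Schwarz gives

$$\mathbb E[Z^2\mathbf 1\{|Z|>L\}]\le\sqrt6\,T^{-4}\le\varepsilon.\tag{1}$$

### 3.1 Signal I: A Single Gaussian

Let $X\sim\mathcal N(0,C)$ with $C\succ0$. Let $g$ and $\Lambda\succeq0$ be the gradient and Hessian at zero of $x\mapsto\mathbb Ef(x+X)$, and put $\beta=\operatorname{tr}(\Lambda C)$.

Given $\|y\|\le1$, a weight $\phi\in[0,1]$, and a vector $z$ with $\|z\|_{C^{-1}}\le\phi$, define

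$$\boxed{\ \ell=\phi\langle g,y\rangle+\frac1Lz^\top\Lambda y-2\phi\beta.\ }\tag{2}$$

We estimate $\ell$ by multiplying the observed cost by

$$\psi(X)=\phi\,y^\top C^{-1}X+\frac{(z^\top C^{-1}X)(y^\top C^{-1}X)-z^\top C^{-1}y}{L}-2\phi\big(\|X\|^2_{C^{-1}}-k\big).\tag{3}$$

The size of this multiplier is governed by $m=\phi(1+\|y\|_{C^{-1}})$.

**Lemma 1.** *The following hold.*

*(a) $\mathbb E[f(X)\psi(X)]=\ell$ and $|\psi(X)|\le2m(k+\|X\|^2_{C^{-1}})$.*

*(b) $\ell\le\phi\,(f(y)-f(0)+\varepsilon)$.*

*(c) $\mathbb Ef(X)\le f(0)+\beta$, and $e^\top\Lambda e\le\|e\|_{C^{-1}}$ for every unit vector $e$.*

The next lemma says that extra noise changes $g$ and $\Lambda$ only if it meets curvature.

**Lemma 2.** *Let $M\succeq0$, and let $g',\Lambda'$ correspond to the covariance $C+M$. If $\Delta\ge L^2\operatorname{tr}(\Lambda'M)+\varepsilon\sqrt{\operatorname{tr}M}$, then*

$$|\langle g'-g,a\rangle|\le\Delta\|a\|_{C^{-1}}\ \text{ for all }a,\qquad\Lambda'\preceq\Lambda+\Delta C^{-1}.$$

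### 3.2 Signal II: A Causal Gaussian

For $\xi\in\mathbb R^\Pi$, let $v(\xi)=\mathbb E_p[\xi y]$. This is the displacement of the average action when $p$ is replaced by $(1+\xi)p$. We fit a Gaussian to a set of such displacements while their coordinates are being revealed.

**Lemma 3 (Causal rounding).** *Let $\Xi\subset\mathbb R^\Pi$ be compact, convex and symmetric. One can construct an invertible lower-triangular matrix $R$, whose row $i$ uses only the first $i$ coordinates of $y$, and points $\xi_1,\dots,\xi_k\in\Xi$, such that:*

*(a) $\|Rv(\xi)\|_\infty\le1$ for all $\xi\in\Xi$, and $\|Rx\|_\infty\le\|x\|/\varepsilon$ for all $x$;*

*(b) $\Sigma:=(R^\top R)^{-1}\preceq\varepsilon^2I+\sum_{i=1}^kv(\xi_i)v(\xi_i)^\top$.*

If $Z\sim\mathcal N(0,I)$, then $R^{-1}Z\sim\mathcal N(0,\Sigma)$. This vector can be generated one coordinate at a time by forward substitution.

### 3.3 Signal III: A Ladder of Gaussians

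Fix an integer $J\ge1$ and suppose $\varepsilon\le2^{-J}$. Put

$$\delta_j=\varepsilon^{(j-1)/J},\qquad\theta=\frac1{14Jk^3L^3},\qquad\gamma_j=\theta^{J+1-j}.$$

Thus $\delta_1=1$, $\delta_{J+1}=\varepsilon$ and $\delta_{j+1}\le\delta_j/2$. For $j=1,\dots,J$, apply Lemma 3 to

$$\Xi_j=\{\xi\in[-1,1]^\Pi:\ \mathbb E_p|\xi|\le\delta_j\}.$$

Call the outputs $R_j$, $\Sigma_j$ and $\xi_{j,i}$, and write $v_{j,i}=v(\xi_{j,i})$. A *probe of level $j$* is a centered Gaussian with covariance

$$\boxed{\ C_j=\sum_{i=j}^J\gamma_i^2\Sigma_i.\ }$$

It is a sum of independent causal Gaussians, so it is causal. Let $g_j,\Lambda_j,\beta_j$ be the quantities of Section 3.1 for $C_j$.

Once the window has ended, we divide each policy among the levels. Call $\pi$ *$j$-far* if $\|y(\pi)\|_{\Sigma_j^{-1}}>2k/\delta_{j+1}$. By Lemma 3(a), no policy is $J$-far. Let $\operatorname{lev}(\pi)$ be the smallest $j\in\{1,\dots,J\}$ such that $\pi$ is not $i$-far for any $i\ge j$.

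Set $\phi_j(\pi)=0$ for $j<\operatorname{lev}(\pi)$, and

$$\phi_j(\pi)=\frac1{Jk}\sum_{i=1}^k|\xi_{j,i}(\pi)|\qquad\text{for }j>\operatorname{lev}(\pi).$$

Give the remaining weight to $j=\operatorname{lev}(\pi)$, so that $\sum_j\phi_j(\pi)=1$. Finally, set

$$z_j(\pi)=\mathbf 1\{\operatorname{lev}(\pi)\le j\}\,\frac{\gamma_j}{Jk^{3/2}}\sum_{i=1}^k\xi_{j,i}(\pi)\,v_{j,i}.$$

Let $\psi_{j,\pi}$ and $m_j(\pi)$ be the quantities of Section 3.1 for $(C_j,y(\pi),\phi_j(\pi),z_j(\pi))$. Let $\ell(\pi)$ be the sum over $j$ of the corresponding values (2).

**Lemma 4.** *These choices satisfy $\|z_j\|_{C_j^{-1}}\le\phi_j\le1$. Moreover:*

*(a) $\ell(\pi)\le f(y(\pi))-f(0)+\varepsilon$ for every $\pi$;*

*(b) $\mathbb E_p\ell\ge-\varepsilon$;*

*(c) $m_j(\pi)\le3k\theta^{-J}/\delta_{j+1}$ for every $\pi$, and $\mathbb E_pm_j^2\le9k^2\theta^{-2J}/\delta_{j+1}$;*

*(d) $\operatorname{tr}C_j\le4k\theta^2\delta_j^2\le\delta_j^2$.*

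## 4 Algorithm and Main Theorem

Divide the costs by $G$, and set

$$h=\lceil3\alpha^{-1}\log T\rceil,\qquad k=2hd_u,\qquad V_0=576J^2k^4L^4\theta^{-2J},$$

$$\varepsilon=\Big(\frac{V_0\log N}{T}\Big)^{\frac J{3J+1}},\qquad V=V_0\,\varepsilon^{-1-1/J},\qquad\eta=\frac\varepsilon V,\qquad q_j=\frac{\varepsilon}{J\delta_j}.$$

If $\varepsilon>2^{-J}$, the learner always plays zero. Otherwise, split time into periods $I_b=\{(b-1)h+1,\dots,bh\}$ for $b\le T/h$, and play zero in any leftover rounds. For $b\ge2$, *window $b$* is $I_{b-1}\cup I_b$.

**Algorithm 1: Exponential weights with causal probes**

1. Draw independent fair bits $r_1,r_2,\dots$. Each window $b$ with $(r_{b-1},r_b)=(0,1)$ is independently probed at level $j$ with probability $q_j$, and is otherwise not probed. No other window is probed, so probed windows never overlap.
2. Set $\hat\ell_b=0$ unless window $b$ is probed. Define
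$$p_b(\pi)\propto\exp\Big(-\eta\sum_{a\le b-2}\hat\ell_a(\pi)\Big),\qquad\mu_{b,t}=\mathbb E_{\pi\sim p_b}u_t^\pi.$$
3. At a time $t\in I_b$ outside all probed windows, play $\mu_{b,t}$.
4. In a window $b$ probed at level $j$, run Section 3.3 with $p=p_b$. Here $y_b(\pi)$ is the concatenation of $(u_t^\pi-\mu_{b,t})/\sqrt{8h}$ over the window. Generate $X_b\sim\mathcal N(0,C_j)$ causally. At time $t$, play the projection of $\mu_{b,t}+\sqrt{8h}\,X_{b,t}$ onto the ball of radius $2$.
5. At the end of that window, set $Y_b=\frac1{4h^2}\sum_{t\in I_b}c_t(x_t,u_t)$ and
$$\hat\ell_b(\pi)=\frac4{q_j}\,Y_b\,\psi_{j,\pi}(X_b)\,\mathbf 1\{\|X_b\|^2_{C_j^{-1}}\le kL^2\}.$$

**Theorem 5.** *There is an absolute constant $c$ such that, under Assumption 1, for every class of $N$ policies and every $J\ge1$, Algorithm 1 satisfies*

$$\mathrm{Regret}\le G\Big(\frac{Jd_u\log T}{\alpha}\Big)^{cJ}\,T^{\frac23+\frac1{9J}}\,(\log N)^{1/3}.$$

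*In particular, if $d_u/\alpha=T^{o(1)}$, a suitable $J$ gives regret $G\,T^{2/3+o(1)}(\log N)^{1/3}$.*

**Corollary 6.** *Suppose $\Pi$ is indexed by a subset of the unit ball of $\mathbb R^D$, and each recommendation is $\rho$-Lipschitz in the parameter, with $\rho\ge1$. Then the bound of Theorem 5 is attainable with $D\log(3\rho T)$ in place of $\log N$.*

Consider the linear disturbance-action policies of Ghai et al. (2023), with $d_u$ and the system constants fixed. They have $D=O(d_x\log T)$, so the regret is $d_x^{1/3}T^{2/3+o(1)}$. This improves on $T^{3/4}$ whenever $d_x\le T^{1/4-\Omega(1)}$. For comparison, batching (Arora et al., 2012) the $\widetilde O(D^{3/2}\sqrt T)$ algorithm of Bakhtiari et al. (2026) gives $\widetilde O(d_xT^{2/3})$. Those two methods, unlike ours, run in time polynomial in $D$.

In the episodic setting a single Gaussian suffices, and the factor $T^{o(1)}$ disappears.

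**Theorem 7.** *In the episodic setting, there is an algorithm that, for every class of $N$ policies, has*

$$\mathrm{Regret}=O\big((Hd_u)^3\log^2K\cdot K^{2/3}(\log N)^{1/3}\big).$$

### 4.1 Derivation of the rate

By Lemma 4(d), a level-$j$ probe moves the actions by about $\delta_j$. We can therefore afford it with probability about $\varepsilon/\delta_j$. By Lemma 4(c), one such probe has second moment about $\theta^{-2J}/\delta_{j+1}$.

After importance weighting, every level has second moment about $\theta^{-2J}\varepsilon^{-1-1/J}$, which is $V$ up to polynomial factors. Exponential weights then has regret about $\varepsilon T+\sqrt{VT\log N}$. Our choice of $\varepsilon$ balances these terms.

## 5 Lower Bounds

**Theorem 8.** *Let $T$ be sufficiently large and $1\le\log_2N\le T/\log^2T$. Consider the known scalar system $x_{t+1}=u_t$. There is a class of at most $N$ policies such that every algorithm has regret*

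$$\Omega\big(T^{2/3}(\log N)^{1/3}/\log T\big)$$

*on some cost sequence satisfying Assumption 1 with $G=7$ and $\alpha=1/2$.*

This bound comes from the price of changing one's action. Episodes remove that price, so one might expect square-root regret. However, having to act before future recommendations are known forces the same exponent.

**Theorem 9.** *Let $K$ be sufficiently large and $K^2\le N\le e^K$. There are $H=O(\log K)$, $d_u=O(H^3)$ and a class of at most $N$ policies such that every episodic algorithm has regret*

$$\Omega\big(K^{2/3}(\log N)^{1/3}/\log^4K\big)$$

*on some instance. Moreover, any regret bound of the form $\Gamma(H,d_u)\sqrt{K\log N}$ must have $\Gamma\ge2^{H/2}/\mathrm{poly}(H)$ for some $d_u=O(H^3)$.*

The instance is realized by a linear system whose state stores the episode's actions, with a convex terminal cost.

## 6 Conclusion

When costs are convex in the actions, disturbance-based policies of any form can be learned without a model, with regret logarithmic in their number. The optimal exponent is $2/3$, both on a single trajectory and with episodes.

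Three questions remain. Can the factor $T^{o(1)}$ be made polylogarithmic? Can the algorithm be implemented with an optimization oracle for $\Pi$? Does the rate survive inexact pseudo-disturbances, which make the recommendations depend slightly on the learner's own actions?

## A Exploration Signal Proofs

### A.1 Proof of Lemma 1

The function $f$ is differentiable almost everywhere, with $\|\nabla f\|\le1$. Gaussian integration by parts gives

$$g=\mathbb E[f(X)C^{-1}X]=\mathbb E\nabla f(X),$$

$$\Lambda=\mathbb E[f(X)(C^{-1}XX^\top C^{-1}-C^{-1})]=\mathbb E[\nabla f(X)X^\top C^{-1}].$$

In particular, $\beta=\mathbb E\langle\nabla f(X),X\rangle$. These formulas give the identity in (a) and the second claim of (c).

Put $s=\|X\|_{C^{-1}}$. By Cauchy–Schwarz,

$$|\psi|\le\phi\|y\|_{C^{-1}}(s+s^2+1)+2\phi(s^2+k)\le2m(k+s^2).$$

Next let $b(x)=f(0)-f(x)+\langle\nabla f(x),x\rangle$, which is nonnegative by convexity. Taking expectations gives the first claim of (c). Jensen's inequality gives $\mathbb Eb(X)\le\beta$.

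For (b), the case $\phi=0$ is trivial, and by homogeneity we may take $\phi=1$. Write $z^\top C^{-1}X=\sigma Z$, where $\sigma\in[0,1]$ and $Z$ is standard normal. Let $\zeta=\sigma Z\,\mathbf 1\{|Z|\le L\}/L$. Then $1+\zeta\in[0,2]$ has mean one.

Convexity gives $f(y)-f(0)\ge\langle\nabla f(X),y\rangle-b(X)$. Multiplying by $1+\zeta$ and taking expectations,

$$f(y)-f(0)\ge\langle g,y\rangle+\mathbb E[\zeta\langle\nabla f(X),y\rangle]-2\beta.$$

By (1), the middle term differs from $z^\top\Lambda y/L$ by at most $\varepsilon$. ∎

### A.2 Proof of Lemma 2

Let $U\sim\mathcal N(0,M)$ be independent of $X$, and put $r(x)=\mathbb Ef(x+U)-f(x)$. Jensen's inequality and the Lipschitz bound give $0\le r\le\sqrt{\operatorname{tr}M}$. Convexity and integration by parts in $U$ give

$$\mathbb Er(X)\le\mathbb E\langle\nabla f(X+U),U\rangle=\operatorname{tr}(\Lambda'M).$$

Suppose $\|a\|_{C^{-1}}=1$, so that $Z=a^\top C^{-1}X$ is standard normal. Then

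$$\langle g'-g,a\rangle=\mathbb E[r(X)Z],\qquad a^\top(\Lambda'-\Lambda)a=\mathbb E[r(X)(Z^2-1)].$$

Split each expectation according to whether $|Z|\le L$, and use (1). Each has absolute value at most $L^2\,\mathbb Er(X)+\varepsilon\sqrt{\operatorname{tr}M}\le\Delta$. ∎

### A.3 Proof of Lemma 3

Let $E_i\subset\mathbb R^k$ be the span of the first $i$ coordinate vectors $e_1,\dots,e_i$, and let $\Gamma_0=\varepsilon^2I$. At step $i$, let $a_i$ minimize the strongly convex function

$$a^\top\Gamma_{i-1}a+\Big(\max_{\xi\in\Xi}\langle a,v(\xi)\rangle\Big)^2\qquad\text{over }a\in e_i+E_{i-1}.$$

The inner maximum is nonnegative. Since $\Xi$ is convex, its subgradients are exactly the vectors $v(\xi)$ for maximizing $\xi$. The optimality condition therefore gives a maximizer $\xi_i$ such that, with $\Gamma_i=\Gamma_{i-1}+v(\xi_i)v(\xi_i)^\top$,

$$x^\top\Gamma_ia_i=0\qquad\text{for all }x\in E_{i-1}.\tag{4}$$

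Let $s_i=(a_i^\top\Gamma_ia_i)^{1/2}$, and let row $i$ of $R$ be $a_i^\top/s_i$. This step uses only the first $i$ coordinates of $y$. Ties are broken by a fixed rule.

For (a), symmetry of $\Xi$ gives $|\langle a_i,v(\xi)\rangle|\le\langle a_i,v(\xi_i)\rangle\le s_i$. Also $s_i\ge\varepsilon\|a_i\|$.

For (b), let $X=R^{-1}Z$ with $Z\sim\mathcal N(0,I)$. We show by induction that $\mathbb E\langle x,X\rangle^2\le x^\top\Gamma_ix$ for $x\in E_i$. Write $x=x'+\lambda a_i$ with $x'\in E_{i-1}$. Then $\langle x,X\rangle=\langle x',X\rangle+\lambda s_iZ_i$, and the two terms are independent. Hence

$$\mathbb E\langle x,X\rangle^2\le x'^\top\Gamma_{i-1}x'+\lambda^2s_i^2\le x'^\top\Gamma_ix'+\lambda^2a_i^\top\Gamma_ia_i=x^\top\Gamma_ix,$$

where the equality uses (4). The case $i=k$ is (b). ∎

### A.4 Proof of Lemma 4

**Basic bounds.** Lemma 3 gives, for $\xi\in\Xi_j$ and $x\in\mathbb R^k$,

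$$\|v(\xi)\|_{\Sigma_j^{-1}}\le\sqrt k,\qquad\|x\|_{\Sigma_j^{-1}}\le\frac{\sqrt k\,\|x\|}\varepsilon,\qquad\operatorname{tr}\Sigma_j\le2k\delta_j^2.\tag{5}$$

The last bound uses $\|v(\xi)\|\le\delta_j$ and $\varepsilon\le\delta_j$. Since $\sum_j\gamma_j^2\le2\theta^2$, part (d) follows. We also use $\|x\|_{C_j^{-1}}\le\|x\|_{\Sigma_j^{-1}}/\gamma_j$ throughout.

For nonnegative $\xi\in\Xi_j$,

$$\mathbb E_p\big[\xi\|y\|_{\Sigma_j^{-1}}\big]\le\sum_{i=1}^k\mathbb E_p\big[\xi\,|(R_jy)_i|\big]\le k.\tag{6}$$

The second step applies Lemma 3(a) to $\xi\operatorname{sign}((R_jy)_i)\in\Xi_j$.

**High levels have little mass.** Suppose the $j$-far policies have mass $P>0$. Apply (6) to $\min(1,\delta_j/P)$ times their indicator. This gives $\min(P,\delta_j)\le\delta_{j+1}/2$, so $P\le\delta_{j+1}/2$. A union bound now gives

$$p(\operatorname{lev}\ge j)\le\delta_j.\tag{7}$$

Let $\omega_j=\frac1{Jk}\sum_i|\xi_{j,i}|$. Then $\omega_j\le1/J$ and $\mathbb E_p\omega_j\le\delta_j/J$. The weight left for a policy's own level is at least $1/J$. Thus $\phi_j\ge\omega_j$ whenever $j\ge\operatorname{lev}$, and (5) gives $\|z_j\|_{C_j^{-1}}\le\phi_j$.

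Put $\Phi_j=\sum_{i\ge j}\phi_i\in[0,1]$. Since $\Phi_j\le\mathbf 1\{\operatorname{lev}\ge j\}+\sum_{i\ge j}\omega_i$, we have $\mathbb E_p\Phi_j\le2\delta_j$. Therefore

$$\Phi_j/2\in\Xi_j,\qquad\phi_j/2\in\Xi_j.\tag{8}$$

**Parts (a) and (c).** Summing Lemma 1(b) over $j$ proves (a). If $\phi_j(\pi)>0$, then $\pi$ is not $j$-far, so $m_j(\pi)\le3k/(\gamma_j\delta_{j+1})$. By (6) and (8), $\mathbb E_pm_j\le3k/\gamma_j$. Multiplying these bounds and using $\gamma_j\ge\theta^J$ proves (c).

**Part (b).** Define

$$S_j=\gamma_j\operatorname{tr}(\Lambda_j\Sigma_j)\ge0,\qquad S=\sum_{j=1}^J(S_j+\varepsilon).$$

For $j<J$, we have $C_j=C_{j+1}+\gamma_j^2\Sigma_j$. By (5), Lemma 2 applies to this pair with

$$\Delta_j=\gamma_j\sqrt k\,L^2(S_j+\varepsilon).$$

We bound the three kinds of terms in (2) separately, using $\gamma_j/\gamma_{j+1}=\theta$.

*Gradient terms.* Since $v(\Phi_1)=\mathbb E_py=0$, summation by parts gives

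$$\sum_j\mathbb E_p[\phi_j\langle g_j,y\rangle]=\sum_{j<J}\langle g_{j+1}-g_j,v(\Phi_{j+1})\rangle\ge-\sum_{j<J}\Delta_j\frac{2\sqrt k}{\gamma_{j+1}}\ge-2kL^2\theta S.\tag{9}$$

The first inequality uses Lemma 2, (5) and (8).

*Trace terms.* We have $\beta_J=\gamma_JS_J$. For $j<J$, Lemma 2 gives

$$\beta_j=\gamma_jS_j+\operatorname{tr}(\Lambda_jC_{j+1})\le\gamma_jS_j+\beta_{j+1}+k\Delta_j.$$

Every $\gamma_j$ is at most $\theta$, so every $\beta_j$ is at most $2k^{3/2}L^2\theta S$. As the weights sum to one,

$$-2\sum_j\mathbb E_p[\phi_j]\,\beta_j\ge-4k^{3/2}L^2\theta S.\tag{10}$$

*Curvature terms.* Let $v'_{j,i}=v(\xi_{j,i}\mathbf 1\{\operatorname{lev}>j\})$. By the definition of $z_j$, and because $\Lambda_j\succeq0$,

$$2Jk^{3/2}\,\mathbb E_p[z_j^\top\Lambda_jy]=2\gamma_j\sum_iv_{j,i}^\top\Lambda_j(v_{j,i}-v'_{j,i})\ge\gamma_j\sum_iv_{j,i}^\top\Lambda_jv_{j,i}-\gamma_j\sum_iv'^\top_{j,i}\Lambda_jv'_{j,i}.$$

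Lemma 1(c) and (5) give $\operatorname{tr}\Lambda_j\le k^{3/2}/(\gamma_j\varepsilon)$. By Lemma 3(b), the first term on the right is therefore at least

$$S_j-\gamma_j\varepsilon^2\operatorname{tr}\Lambda_j\ge S_j-k^{3/2}\varepsilon.$$

The second term vanishes for $j=J$. For $j<J$, (7) shows that $\xi_{j,i}\mathbf 1\{\operatorname{lev}>j\}\in\Xi_{j+1}$, so $\|v'_{j,i}\|^2_{\Sigma_{j+1}^{-1}}\le k$. Lemma 2 then gives

$$\gamma_j\sum_iv'^\top_{j,i}\Lambda_jv'_{j,i}\le\gamma_jk^2\Big(\operatorname{tr}(\Lambda_{j+1}\Sigma_{j+1})+\frac{\Delta_j}{\gamma_{j+1}^2}\Big)=k^2\theta S_{j+1}+k^{5/2}L^2\theta^2(S_j+\varepsilon).$$

Sum over $j$, and combine with (9) and (10):

$$2Jk^{3/2}L\;\mathbb E_p\ell\ge\big(1-k^2\theta-k^{5/2}L^2\theta^2-12Jk^3L^3\theta\big)S-J\varepsilon-Jk^{3/2}\varepsilon.$$

By the choice of $\theta$, the coefficient of $S$ is nonnegative. Hence $\mathbb E_p\ell\ge-\varepsilon$. ∎

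## B Main Results

### B.1 Truncating the estimates

**Lemma 10.** *In the setting of Section 3.1, suppose $|f(0)|\le1$ and $\operatorname{tr}C\le1$. Let $\mathcal E=\{\|X\|^2_{C^{-1}}\le kL^2\}$. Let $Y$ be a random variable with $|Y|\le1$, and with $|Y-f(X)|\le T^{-3}$ on $\mathcal E$. Then*

$$\Pr(\mathcal E^c)\le2kT^{-8},\qquad|Y\psi\mathbf 1_{\mathcal E}|\le4kL^2m,\qquad\big|\mathbb E[Y\psi\mathbf 1_{\mathcal E}]-\ell\big|=O(k^2mT^{-3}).$$

*Proof.* The first claim is a union bound over the coordinates of $Z=C^{-1/2}X$. The second follows from Lemma 1(a).

The bias is at most $T^{-3}\mathbb E|\psi|+\mathbb E[|f(X)\psi|\mathbf 1_{\mathcal E^c}]$. We have $\mathbb E|\psi|\le4km$. Since $|f(X)|\le1+\|Z\|$, we also have $\mathbb E[f(X)^2\psi^2]=O(k^3m^2)$. Cauchy–Schwarz completes the proof. ∎

### B.2 Proof of Theorem 5

Take $G=1$. We show that the regret is $O(2^Jh^2\varepsilon T)$. This is trivial if $\varepsilon>2^{-J}$, so assume otherwise. The parameters satisfy $\varepsilon\ge1/T$ and $V\log N=\varepsilon^2T$. In particular, $1\le V\le T$.

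**Step 1: Idealized costs.** For an action sequence $u$ on window $b$, let $\widetilde F_b(u)$ be the average of $F_t$ over $t\in I_b$, with all actions before the window set to zero. By Assumption 1, zeroing these actions changes each $F_t$ by at most

$$2e^{-\alpha h}/\alpha\le2hT^{-3}.\tag{11}$$

The function $\widetilde F_b$ is convex and $\sqrt{2h}$-Lipschitz. Extend it to $\mathbb R^k$ by $u\mapsto\min_{u'}\{\widetilde F_b(u')+\sqrt{2h}\|u-u'\|\}$, which preserves both properties.

Let $\mu_b$ be the concatenation of the $\mu_{b,t}$ over the window, and put

$$f_b(x)=\frac1{4h}\widetilde F_b(\mu_b+\sqrt{8h}\,x).$$

This function is convex and $1$-Lipschitz, with $|f_b(0)|\le1$. Let $\ell_b$ be the function in Lemma 4 for $(f_b,p_b,y_b)$. These objects are determined by $p_b$, whether or not the window is probed.

**Step 2: Bias and variance.** By induction, $\hat\ell_a$ depends only on the bits and draws with index at most $a$. Indeed, it is zero unless window $a$ is probed, in which case window $a+1$ is not. So $p_b$ is independent of $(r_{b-1},r_b)$ and of the draws for window $b$. Given $p_b$, a level-$j$ probe therefore has probability $q_j/4$.

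On the event $\mathcal E$ of Lemma 10, Lemma 4(d) gives

$$8h\|X_b\|^2\le4k\cdot4k\theta^2\cdot kL^2\le1.$$

No action is then projected, and (11) gives $|Y_b-f_b(X_b)|\le T^{-3}$. Lemmas 10 and 4(c) now yield

$$\big|\mathbb E[\hat\ell_b(\pi)\mid p_b]-\ell_b(\pi)\big|=O(VT^{-3})=O(\varepsilon),\qquad|\hat\ell_b(\pi)|\le V,$$

$$\mathbb E\langle p_b,\hat\ell_b^2\rangle\le\sum_j\frac4{q_j}\cdot16k^2L^4\cdot\frac{9k^2\theta^{-2J}}{\delta_{j+1}}=V.$$

**Step 3: Regret of the averages.** The undelayed exponential weights distribution for $\hat\ell_b$ is $p_{b+1}$. Whenever $\hat\ell_b\ne0$, we have $\hat\ell_{b-1}=0$, and so $p_{b+1}=p_b$. Since $\eta|\hat\ell_b|\le1$, the standard exponential weights inequality gives, for every $\pi$,

$$\sum_b\big(\langle p_b,\hat\ell_b\rangle-\hat\ell_b(\pi)\big)\le\frac{\log N}\eta+\eta\sum_b\langle p_b,\hat\ell_b^2\rangle.$$

The right side has expectation at most $2\varepsilon T$. Lemma 4(a) and (b) give

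$$f_b(0)-f_b(y_b(\pi))\le\langle p_b,\ell_b\rangle-\ell_b(\pi)+2\varepsilon.$$

Together with Step 2, this yields

$$\mathbb E\sum_b\big(f_b(0)-f_b(y_b(\pi))\big)=O(\varepsilon T).\tag{12}$$

**Step 4: Cost of the actual actions.** Put $X_b=0$ when window $b$ is not probed. By Lemma 4(d), $\mathbb E\|X_b\|\le\sum_jq_j\delta_j=\varepsilon$. The update rule gives

$$\|p_{b+2}-p_{b+1}\|_1\le2\langle p_{b+1},|e^{-\eta\hat\ell_b}-1|\rangle\le4\eta\langle p_b,|\hat\ell_b|\rangle,$$

whose expectation is at most $4\eta\sqrt V\le4\varepsilon$.

Every action in window $b$ is an average under $p_{b-1}$, $p_b$ or $p_{b+1}$, possibly perturbed by the corresponding probe. Projection does not enlarge the perturbation. Hence

$$\mathbb E\sum_{t\in I_{b-1}\cup I_b}\|u_t-\mu_{b,t}\|=O(h\varepsilon).$$

By Assumption 1 and (11), the learner's expected cost in $I_b$ is at most $4h^2\,\mathbb Ef_b(0)+O(h^2\varepsilon)$. The cost of $\pi$ in $I_b$ is at least $4h^2f_b(y_b(\pi))-O(h^2\varepsilon)$. The first period and the leftover rounds contribute at most $4h$ to the regret. So (12) gives regret $O(h^2\varepsilon T)$.

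**Step 5: Parameters.** Since $\frac13-\frac J{3J+1}\le\frac1{9J}$,

$$\varepsilon T\le2V_0^{1/3}\,T^{\frac23+\frac1{9J}}(\log N)^{1/3}.$$

Also $2^Jh^2V_0^{1/3}\le(Jd_u\log T/\alpha)^{O(J)}$. This proves the first claim.

For the second, let $\lambda=\log(d_u\log T/\alpha)$ and $J=\lceil\sqrt{\log T/\lambda}\rceil$. The factor multiplying $T^{2/3}(\log N)^{1/3}$ becomes $\exp(O(\lambda+\sqrt{\lambda\log T}))$. This is $T^{o(1)}$ when $\lambda=o(\log T)$. ∎

### B.3 Proof of Corollary 6

Run Algorithm 1 on a $1/(\rho T)$-net of the parameter set, of size at most $(3\rho T)^D$. By Assumption 1, rounding a policy to the net changes its total cost by at most $G/\alpha$. The bound absorbs this term. ∎

### B.4 Proof of Theorem 7

Use Section 3.1 with $K$ in place of $T$, and set

$$k=Hd_u,\qquad\varepsilon=\Big(\frac{128k^3L^5\log N}K\Big)^{1/3},\qquad V=\frac{128k^3L^5}\varepsilon,\qquad\eta=\frac\varepsilon V.$$

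We show that the regret is $O(k^2L^2\varepsilon K)$, which implies the theorem. We may assume $\varepsilon\le1/(8k^2L^2)$, since otherwise this is trivial. Again $V\log N=\varepsilon^2K$, so $V\le K$.

In each episode, let $p$ be the exponential weights distribution with rate $\eta$, let $\mu$ be the average recommendation, and let $F$ be the cost, extended to $\mathbb R^k$ as above. Put

$$y(\pi)=\frac{u^\pi-\mu}{2\sqrt H},\qquad f(x)=\frac{F(\mu+2\sqrt Hx)}{2\sqrt H},\qquad C=\frac\varepsilon{3L}\mathbb E_p[yy^\top]+\varepsilon^2I.$$

With independent standard Gaussians $Z_\pi\in\mathbb R$ and $Z\in\mathbb R^k$, the vector

$$X=\sum_\pi\sqrt{\frac{\varepsilon\,p(\pi)}{3L}}\;Z_\pi\,y(\pi)+\varepsilon Z$$

is causal and has law $\mathcal N(0,C)$. Play $\mu+2\sqrt HX$, projecting each action onto the ball of radius $2$. Since $\operatorname{tr}C\le2\varepsilon$, no projection occurs on $\mathcal E$.

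Let $Y$ be the observed cost divided by $2\sqrt H$. Use the estimate $\hat\ell(\pi)=Y\psi\mathbf 1_{\mathcal E}$, with $\phi=1$ and $z=\varepsilon y(\pi)$ in (3). This choice is admissible because $C\succeq\varepsilon^2I$.

We have $m\le2/\varepsilon$ and $\mathbb E_pm^2\le2+6kL/\varepsilon\le8kL/\varepsilon$. By Lemma 10, the bias is $O(\varepsilon)$, and both $|\hat\ell|$ and $\langle p,\hat\ell^2\rangle$ are at most $V$.

Lemma 1(c) gives $\operatorname{tr}\Lambda\le k/\varepsilon$, so

$$\mathbb E_p\ell=3(\beta-\varepsilon^2\operatorname{tr}\Lambda)-2\beta\ge\beta-3k\varepsilon.$$

Lemma 1(c) and the bound on $\Pr(\mathcal E^c)$ also give $\mathbb E[Y\mid p]\le f(0)+\beta+O(\varepsilon)$. With Lemma 1(b),

$$\mathbb E[Y\mid p]-f(y(\pi))\le\mathbb E_p\ell-\ell(\pi)+O(k\varepsilon).$$

Sum over episodes and apply the exponential weights inequality as in Step 3. Multiplying by $2\sqrt H$ gives regret $O(k^{3/2}\varepsilon K)$. ∎

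## C Lower Bound Proofs

Notation in each subsection is local. Both proofs use a random oblivious instance, and averaging then gives a deterministic one.

Both also add Gaussian offsets to the costs. If an offset exceeds the stated bound, we replace the instance by one with zero costs. Offsets cancel in the regret, and this event has probability $O(T^{-3})$ or $O(K^{-3})$. The replacement therefore changes the expected regret by $o(1)$.

### C.1 Proof of Theorem 8

Use $D=\lfloor\log_2N\rfloor$ phases of length $n=\lfloor T/D\rfloor$, with zero cost in leftover rounds. A policy plays a fixed sign in each phase, so there are $2^D\le N$ policies. The phases are generated independently. It suffices to analyze one of them, conditionally on the earlier ones.

Number its rounds $1,\dots,n$. Put

$$l=1+\log_2T,\qquad\sigma^2=\frac1{8l\log T},\qquad\Delta=\Big(\frac{\sigma^2}{128\,l\,n}\Big)^{1/3}.$$

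Following Dekel et al. (2014), let $\rho(t)$ be $t$ with its lowest nonzero binary digit cleared. Let $\xi_0=0$ and $\xi_t=\xi_{\rho(t)}+\sigma Z_t$, with independent standard normal $Z_t$. Each $\xi_t$ has variance at most $l\sigma^2$, so $\Pr(|\xi_t|>1)\le2T^{-4}$.

Draw a uniform sign $\chi$, and set

$$c_t(x,u)=\xi_t-\chi\Delta u+|u-x|.$$

When all $|\xi_t|\le1$, Assumption 1 holds with $G=7$ and $\alpha=1/2$. Let $M=\mathbb E\sum_{t=2}^n|u_t-u_{t-1}|$. The expected regret against the sign $\chi$ is at least

$$\Delta\sum_t\big(1-\mathbb E[\chi u_t]\big)+M-2.\tag{13}$$

The feedback is equivalent to $Y_t=\xi_t-\chi\Delta u_t$. With the convention $Y_0=u_0=0$,

$$Y_t-Y_{\rho(t)}=\sigma Z_t-\chi\Delta(u_t-u_{\rho(t)}).$$

Each round lies in at most $l$ of the dyadic intervals $(\rho(t),t]$. Hence $\mathbb E\sum_t(u_t-u_{\rho(t)})^2\le4l(M+2)$.

Let $d$ be the total variation distance between the laws of the interaction under $\chi=1$ and $\chi=-1$. Apply the chain rule for relative entropy and Pinsker's inequality in both directions, and average. This gives

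$$d^2\le\frac{4l\Delta^2(M+2)}{\sigma^2}=\frac{M+2}{32\Delta n}.$$

If $M+2\le2\Delta n$, then $\mathbb E[\chi u_t]\le2d\le1/2$, and (13) is at least $\Delta n/2-2$. Otherwise, since $\chi u_t\le2$, (13) is at least $\Delta n-4$.

Finally, $\Delta n=\Omega(n^{2/3}/\log T)$, which tends to infinity because $n\ge\lfloor\log^2T\rfloor$. Summing over the $D$ phases proves the theorem. ∎

### C.2 Proof of Theorem 9

We first construct an instance with $O(K)$ policies and regret $\Omega(K^{2/3}/\log^3K)$. For convenience, policies have actions of norm at most $\sqrt2$, and the learner may use norm up to $3$. We rescale at the end.

**The policies.** Let $m$ be a large integer, and put

$$H=m+1,\qquad\delta=2^{-m},\qquad|\Pi|=8^m,\qquad\kappa=\frac1{100m},\qquad n=10^5m^3.$$

Give each policy a codeword $e_s^\pi\in\{\pm n^{-1/2}\}^n$ for each step $s\le H$. All policies are *alive* at step $1$. After the action at step $s\le m$, the environment reveals an independent uniform pair $(i_s,\sigma_s)\in\{1,\dots,n\}\times\{\pm1\}$. A living policy stays alive if coordinate $i_s$ of $e_s^\pi$ has sign $\sigma_s$.

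A policy recommends $(1,e_s^\pi)\in\mathbb R^{n+1}$ while alive, and zero afterwards. It *survives* if it is alive at step $H$, which has probability $\delta$.

We choose the codewords so that:

1. $|\langle e_s^\pi,e_s^{\pi'}\rangle|\le\kappa$ for all $s$ and all $\pi\ne\pi'$;
2. for every signal sequence, at most a $2\delta$ fraction of the policies survive.

Independent uniform codewords have both properties with positive probability when $m$ is large. By the Hoeffding and Chernoff bounds, the failure probabilities are at most $H64^me^{-5m}$ and $(2n)^me^{-4^m/3}$.

**The costs.** Let $\mathcal C$ be the cone generated by the policies' action sequences in the episode. Write the last action as $u_H=(a,z)\in\mathbb R\times\mathbb R^n$, and put $M=8\sqrt n/\kappa$. Define

$$P(u)=M\operatorname{dist}(u,\mathcal C)-a,\qquad\varphi_\pi(z)=\max\{\langle x,z\rangle:\ \|x\|\le1,\ \langle x,e_H^\pi\rangle\le\tfrac14\},$$

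$$F_0(u)=\big(2\|z\|+P(u)\big)_+,\qquad F_\pi(u)=\begin{cases}2\varphi_\pi(z)+P(u)&\text{if }\pi\text{ survives},\\F_0(u)&\text{otherwise}.\end{cases}$$

These functions are convex, $(M+3)$-Lipschitz and zero at the origin.

In environment $\pi$, the cost of each episode is $F_\pi$ plus an independent standard normal offset. The null environment uses $F_0$. In its own environment, policy $\pi$ has $F_\pi=-1/2$ if it survives, and $F_\pi=0$ otherwise. Its expected cost per episode is therefore $-\delta/2$.

Let $D_\pi=F_0-F_\pi$ and $\Psi(u)=(a-2\|z\|-M\operatorname{dist}(u,\mathcal C))_+$. Then

$$D_\pi=\mathbf 1\{\pi\text{ survives}\}\big(\Psi+2\|z\|-2\varphi_\pi(z)\big)\in[0,9].\tag{14}$$

The key fact is that a causal learner cannot make $\Psi$ large.

**Lemma 11.** *Every causal strategy with actions of norm at most $3$ has $\mathbb E\Psi^2=O(\delta^2)$.*

*Proof.* For a nonnegative vector $\nu\in\mathbb R^\Pi$, put

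$$r(\nu)=\|\nu\|_1-\|\nu\|_\infty,\qquad Q(\nu)=\|\nu\|_1^2-\|\nu\|_2^2=\sum_{\pi\ne\pi'}\nu_\pi\nu_{\pi'}.$$

The function $r$ is coordinatewise nondecreasing, and $Q(\nu)\ge\|\nu\|_1r(\nu)\ge r(\nu)^2$.

Let $A_s\nu=\sum_\pi\nu_\pi(1,e_s^\pi)$, and let $\nu^s$ be $\nu$ restricted to the policies alive at step $s$. Let $\mathcal N_s$ be the set of vectors $\nu^s$ for which $\nu\ge0$ and

$$\|A_j\nu^j-u_j\|\le\frac\kappa{\sqrt n}\,r(\nu^j)\qquad\text{for all }j\le s.\tag{15}$$

Let $W_s$ be the supremum of $Q$ over $\mathcal N_s$, or zero if this set is empty. Any $\nu\in\mathcal N_1$ has $\|\nu\|_1\le3+\kappa\|\nu\|_1$, so $W_1\le16$.

*First, $\Psi^2\le64W_H$.* Suppose $\Psi>0$. Then $\|z\|<a/2$ and $\operatorname{dist}(u,\mathcal C)<a/M$. Let $\nu$ represent a nearest point of $\mathcal C$, and write $A_H\nu^H=(a',z')$. The triangle inequality gives $\|z'\|\ge a'-2r(\nu^H)$. Hence

$$2r(\nu^H)\ge a'-\|z'\|\ge\frac a2-\frac{2a}M\ge\frac a4.$$

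So $r(\nu^j)\ge a/8$ for all $j$, and (15) holds by the choice of $M$. Thus $\Psi^2\le a^2\le64Q(\nu^H)\le64W_H$.

*Second, $W_s$ contracts in expectation.* Condition on everything up to and including the action $u_s$. Let $E$ be the set of policies whose codeword $e_s^\pi$ agrees with the next signal $(i_s,\sigma_s)$. Every element of $\mathcal N_{s+1}$ has the form $\nu\mathbf 1_E$ with $\nu\in\mathcal N_s$. If $\mathcal N_s$ is empty, then $W_{s+1}=0$. Otherwise, fix $\nu'\in\mathcal N_s$ before the signal is drawn.

For any $\nu\in\mathcal N_s$, put $x=\nu-\nu'$ and $\tau=r(\nu)+r(\nu')$. By (15), $\|A_sx\|\le\kappa\tau/\sqrt n$. Taking inner products with the codewords gives

$$\|x\|_\infty\le\kappa\tau+\kappa\|x\|_1.$$

Separating the largest coordinates of $\nu$ and $\nu'$ gives $\|x\|_1\le\tau+2\|x\|_\infty$. Together these imply $\|x\|_1\le2\tau$ and $\|x\|_\infty\le3\kappa\tau$.

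Since $\mathbf 1_E(\pi)=\frac12(1+\sigma_s\sqrt n\,e_s^\pi(i_s))$, we also have $|\sum_{\pi\in E}x_\pi|\le\kappa\tau$. Therefore

$$Q(\nu\mathbf 1_E)\le Q(\nu'\mathbf 1_E)+4\kappa\tau\big(\|\nu\|_1+\|\nu'\|_1\big).$$

The masses $\|\nu\|_1$ and $\|\nu'\|_1$ differ by at most $\kappa\tau$, and $\tau$ is at most their sum. Their sum is thus at most three times the smaller one. It follows that

$$\tau\big(\|\nu\|_1+\|\nu'\|_1\big)\le3\big(Q(\nu)+Q(\nu')\big)\le6W_s,$$

and so $W_{s+1}\le Q(\nu'\mathbf 1_E)+24\kappa W_s$.

Two distinct policies both lie in $E$ with probability $(1+\langle e_s^\pi,e_s^{\pi'}\rangle)/4\le(1+\kappa)/4$. The conditional expectation of $W_{s+1}$ is therefore at most

$$\frac{1+97\kappa}4W_s\le\frac{1+1/m}4W_s.$$

Iterating gives $\mathbb EW_H\le48\cdot4^{-m}$, which proves the lemma. ∎

**Indistinguishability.** We have $\varphi_\pi(z)=\|z\|$ unless $\langle z,e_H^\pi\rangle>\|z\|/4$. Suppose $q$ policies satisfy this inequality. The sum of their codewords has norm at least $q/4$ and at most $\sqrt{q+\kappa q^2}$, so $q\le20$.

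Combine this with (14), property 2 of the codewords, and Lemma 11. In every episode of the null environment,

$$\frac1{|\Pi|}\sum_\pi\mathbb E_0D_\pi^2\le C_1\delta^3\tag{16}$$

for an absolute constant $C_1$.

Choose the smallest $m$ with $C_1K\delta^3\le10^{-4}$. Let $d_\pi$ be the total variation distance between the interactions in the null environment and in environment $\pi$. The relative entropy between them is half the sum of $\mathbb E_0D_\pi^2$ over episodes. By (16) and Pinsker's inequality, the average of $d_\pi$ over $\pi$ is at most $1/200$.

Given the history before an episode, the conditional mean of $D_\pi$ is the same function of that history in both environments. By (14), it lies in $[0,9\delta]$. Since $F_0\ge0$, the learner's expected cost in that episode satisfies

$$\mathbb E_\pi F_\pi\ge-\mathbb E_\pi D_\pi\ge-\mathbb E_0D_\pi-9\delta d_\pi.$$

By (16), its average over $\pi$ is at least $-\sqrt{C_1}\,\delta^{3/2}-9\delta/200$, which exceeds $-\delta/4$ for large $K$. The average regret is therefore at least $K\delta/4=\Omega(K^{2/3})$.

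**Normalization.** All offsets are at most $\sqrt{8\log K}$ in absolute value, except with probability at most $2K^{-3}$. Also $|F_\pi|\le3\sqrt H(M+3)=O(m^3)$. Dividing the actions by $\sqrt2$ and the costs by $O(\log^3K)$ gives an admissible instance with regret $\Omega(K^{2/3}/\log^3K)$.

Here $K$ and $|\Pi|$ are both of order $8^H$. A bound $\Gamma\sqrt{K\log|\Pi|}$ thus requires $\Gamma\ge2^{H/2}/\mathrm{poly}(H)$.

**General $N$.** Run $D=\lfloor\log N/(2\log K)\rfloor$ independent copies in succession, each for $\lfloor K/D\rfloor\ge\log K$ episodes, with zero cost in leftover episodes. A policy selects one base policy for each copy. Each copy has at most $K^2$ base policies, so the class has size at most $N$. The expected regrets add, giving

$$\Omega\big(D^{1/3}K^{2/3}/\log^3K\big)=\Omega\big(K^{2/3}(\log N)^{1/3}/\log^4K\big).\qquad∎$$
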